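# REACHING A PRESCRIBED OPTIMAL PARTITION BY ONE RIM CHANGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a linear program with $m$ rows and $n$ columns has an optimal solution, and we prescribe which rows and columns are to become active. We prove that the right-hand sides and costs can be moved together along a line segment that ends at the prescribed optimal partition and has at most $\min\{m,n\}$ transition points strictly between its endpoints. No nondegeneracy is assumed, and the bound is attained for all $m$ and $n$. By contrast, completing the change on one side before starting the other can force exponentially many transitions. If all basic solutions of the given program are nondegenerate and the target is a basis, the transitions can be made single pivots, as few as the two bases permit. Under that assumption, the self-dual parametric simplex method has, from every starting basis, a perturbation for which it makes at most $\min\{m,n\}$ pivots. For convex quadratic programs and strictly complementary targets, $m+n$ transitions suffice. These are existence results and do not give a new algorithm for solving linear programs.

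**Key words.** Linear programming, sensitivity analysis, parametric programming, optimal partition, self-dual simplex method, linear complementarity.

## 1. Introduction.

We work with a linear program and its dual,

$$P:\ \min\{cx : x\ge 0,\ Ax\ge b\}\qquad D:\ \max\{\pi b:\pi\ge 0,\ \pi A\le c\},$$

where $A$ is a fixed $m\times n$ matrix and $r=(b,c)$ is the *rim data*. Greenberg [12] takes a direction $h=(\delta b,\delta c)$ as given and follows the optimal partition along $r+\theta h$. His transition graph records the thresholds at which activities start and stop.

Here we prescribe the destination and choose the direction. For instance, a planner may know which activities should eventually operate, and may wish to phase in new requirements and prices at constant rates with few reorganizations on the way. This raises three questions.

- Among all $h$ for which $r+h$ has a prescribed optimal partition, how few transitions can occur between $r$ and $r+h$?
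- Can the transitions be single pivots, none of which is later undone?
- Is it essential that $b$ and $c$ change together?

The worst-case answer to the first question is exactly $\min\{m,n\}$. The answer to the second is yes when $r$ is nondegenerate and the target is a basis. The answer to the third is also yes: moving one side first can cost exponentially many transitions, whatever endpoint is chosen.

Results on one-sided variation suggest that no such bound should exist. Murty [15] showed that a given direction can produce exponentially many transitions. Black [3] and Black and Xue [4] showed that, when only the costs vary, freedom to choose the direction does not remove the exponential behavior.

Short pivot sequences are known if the bases need not come from a line of rim data. Fukuda, Lüthi and Namiki [8] and Fukuda and Terlaky [9] obtained admissible pivot sequences of linear length. Closest to our work, Forsgren and Wang [7] obtained at most $\min\{m,n\}$ pivots from the origin, each basis being optimal for a subprogram, and $2\min\{m,n\}$ pivots from an arbitrary basis. For linear complementarity problems, short straight paths are known for special classes of matrices [1, 17]. We know of no earlier result that gives a short straight path for every linear program.

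Section 2 fixes the notation. Section 3 proves the bound for arbitrary data and targets by a fixed point argument, shows that it is sharp, and extends the argument to convex quadratic programs and sufficient matrices. Section 4 takes up the other two questions.

## 2. Terms and Concepts.

Let $s=Ax-b$ and $d=c-\pi A$. Let $E$ index the $n$ columns and the $m$ rows, and regard

$$X=(x,s),\qquad Y=(d,\pi)$$

as vectors in $R^E$. Every pair $(X,Y)$ determines the rim data $(Ax-s,\ d+\pi A)$. If $X,Y\ge0$ and $X\cdot Y=0$, the pair is primal-dual optimal for these data, and we call it a *solution*. We write $\sigma(\cdot)$ for the support of a vector, $\|\cdot\|$ for the maximum norm, and $\triangle$ for symmetric difference.

If $r$ has a solution, it has one with $X+Y>0$ [11]. The set $\beta(r)=\sigma(X)$ is the same for all such solutions. It consists of the active columns and inactive rows, so it specifies the *optimal partition*. Given a second rim vector $r'$ that has a solution, put $r_\theta=(1-\theta)r+\theta r'$. A *transition point* of $[r,r']$ is a value $\theta\in(0,1)$ such that $\beta(r_\theta)$ is not constant on any neighborhood of it.

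Fix a *target* $J\subseteq E$. For each index, let $v_e$ be the variable that the target makes positive and $u_e$ the variable that it makes zero:

$$(u_e,v_e)=(Y_e,X_e)\ \text{ for } e\in J,\qquad (u_e,v_e)=(X_e,Y_e)\ \text{ for } e\notin J.$$

The rim data are then a linear function $Fu+Gv$. The solutions for a rim vector $q$ are given by

$$Fu+Gv=q,\qquad u,v\ge 0,\qquad u\cdot v=0. \tag{2.1}$$

The rim vectors with optimal partition $J$ are exactly the vectors $Gp$ with $p>0$. In particular, all $2^{m+n}$ targets are attainable, and our task is to choose $p$.

We shall use three properties of (2.1).

- **(C1)** If $q=Fu+Gv$ for some $u,v\ge0$, then $q$ has a solution.
- **(C2)** If $(u,v)$ and $(u',v')$ are solutions for the same $q$, then $u\cdot v'=u'\cdot v=0$. Hence the solutions for $q$ form a convex set.
- **(C3)** If $Fu+Gv=0$ and $Gw=0$, with no sign restrictions, then $u\cdot w=0$.

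Property (C1) is the duality theorem. For the others, note that $Fu+Gv=0$ means $s=Ax$ and $d=-\pi A$, so $u\cdot v=dx+\pi s=0$. Applying this to the difference of two solutions gives (C2). Applying it to $(u,v)$ and $(u,v+w)$ gives (C3).

A solution has *type* $V\subseteq E$ if $u$ vanishes outside $V$ and $v$ vanishes on $V$. Every solution has type $\sigma(u)$. The vectors $q$ that have a solution of type $V$ form a closed convex cone $K_V$. The set $V$ can be read as the indices that have not yet been converted to their target status.

## 3. The Transitions on the Way to a Target.

Through Theorem 3.3, $F$ and $G$ may be any matrices with columns indexed by $E$ that satisfy (C1)–(C3). The first lemma extends Lemma 4.1 of [12] from bases to arbitrary types.

**LEMMA 3.1.** *Suppose $q_0,q_1\in K_V$. Then the set of variables that are positive in some solution is the same at all points of the open segment $(q_0,q_1)$.*

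*Proof.* Interpolate between solutions of type $V$ at the endpoints. This gives a solution $y_\lambda$ for each $q_\lambda=(1-\lambda)q_0+\lambda q_1$, and $\sigma(y_\lambda)$ is constant for $0<\lambda<1$. Let $\lambda,\mu\in(0,1)$, and let $y$ be any solution for $q_\lambda$. For small $\eta>0$, the vector $y_\mu+\eta(y-y_\lambda)$ is nonnegative, satisfies the equations for $q_\mu$, and has support $\sigma(y_\lambda)\cup\sigma(y)$. It is complementary by (C2). Thus every variable positive in $y$ is positive in some solution for $q_\mu$. □

The second lemma is a standard consequence of the resolution theorem for polyhedra.

**LEMMA 3.2.** *For each matrix $H$ there is a constant $\kappa(H)$ with the following property. For every vector $\zeta$ there is a vector $\zeta'$ such that $H\zeta'=H\zeta$, each $\zeta'_i$ lies between $0$ and $\zeta_i$, and $\|\zeta'\|\le\kappa(H)\|H\zeta\|$.*

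*Proof.* There are finitely many ways to change the signs of the columns of $H$, so we may assume $\zeta\ge0$. Write $\zeta=\zeta'+\zeta''$, where $\zeta'$ is a convex combination of vertices of $\{\xi\ge0:H\xi=H\zeta\}$, $\zeta''\ge0$, and $H\zeta''=0$. Each vertex is the image of $H\zeta$ under one of finitely many linear maps determined by $H$. □

We now show that $p$ can be chosen so that no conversion is ever reversed. The idea is that an index converted early should have a much larger $p_e$ than the indices converted after it. The order of conversion itself depends on $p$, so we seek a fixed point. The ordering device in Step 2 is the one Myerson [16] used to construct proper equilibria.

**THEOREM 3.3 (NESTED TYPES).** *Suppose (C1)–(C3) hold and $r$ has a solution. Then there exist $p>0$, numbers $0=\theta_0<\theta_1<\dots<\theta_{k+1}=1$, and sets $E\supseteq V_0\supsetneq V_1\supsetneq\dots\supsetneq V_k$ such that*

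$$(1-\theta)r+\theta\,Gp\in K_{V_l}\qquad\text{for }\theta_l\le\theta\le\theta_{l+1},\quad l=0,\dots,k.$$

*Proof.* For $\theta>0$, the displayed point is a positive multiple of $\alpha r+Gp$, where $\alpha=(1-\theta)/\theta$. We therefore work with triples $\zeta=(u,v,\alpha)$ and define

$$H\zeta=Fu+Gv-\alpha r,\qquad \phi(\zeta)=\alpha+\sum_{e\in E}u_e .$$

Choose $C\ge1$ such that $\kappa(H)\|Gw\|\le C\|w\|$ for all $w$. Put $\alpha_0=2C$ and $\epsilon=1/(2C)$.

*Step 1: a continuous reduction process.* For $\zeta\ge0$ and nonempty $U\subseteq E$, define

$$\Sigma_U(\zeta)=\{\zeta'=(u',v',\alpha')\ge0:\ H\zeta'=H\zeta,\ \ u'\le u,\ \ \alpha'\le\alpha,\ \ v'_e=v_e\ \ \forall e\in U\}.$$

This polyhedron contains $\zeta$. Among the minimizers of $\phi$ on it, let $\Psi_U(\zeta)$ be the one of least Euclidean norm. The vector $\zeta$ enters this linear program only through its right-hand side. The optimal set of a linear program is Lipschitz continuous in the Hausdorff metric, as a function of the right-hand side, wherever it is nonempty [14]. Hence $\Psi_U$ is continuous.

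For $p>0$, put $\omega_E(p)=1$. For nonempty $U\ne E$, put

$$\omega_U(p)=\min\Big\{1,\ \max\Big\{0,\ \frac{\min_{e\notin U}p_e}{\max_{e\in U}p_e}-1\Big\}\Big\}.$$

Fix a list of the nonempty subsets of $E$ in order of nonincreasing cardinality. Given $p>0$ and $u^0,v^0\ge0$, start at $\zeta^0=(u^0,v^0,\alpha_0)$. For each $U$ on the list, replace the current $\zeta$ by

$$\zeta+\omega_U(p)\,\big(\Psi_U(\zeta)-\zeta\big).$$

Define $f_e$ to be $u^0_e$ plus the sum of the changes made to $u_e$ at those steps $U$ that contain $e$. Then $f$ is a continuous function of $(p,u^0,v^0)$.

If $\omega_U(p)>0$, every coordinate of $p$ in $U$ is smaller than every coordinate outside $U$. These sets therefore form a chain $E=U_0\supsetneq\dots\supsetneq U_L$, and the other steps do nothing. Put $U_{L+1}=\emptyset$, and let $\zeta^{l+1}=(u^{l+1},v^{l+1},\alpha_{l+1})$ be the result of step $U_l$. By construction, $\zeta^l\ge0$, $H\zeta^l=H\zeta^0$, and both $u^l$ and $\alpha_l$ are nonincreasing in $l$. Moreover,

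$$v^{l}_e=v^{l+1}_e=v^0_e\quad\text{for } e\in U_l, \tag{3.1}$$

$$f_e=u^{l+1}_e\ge 0\quad\text{for } e\in U_l\setminus U_{l+1}. \tag{3.2}$$

*Step 2: the fixed point.* Let $\Pi=[\epsilon^{|E|},1]^E$. For each $p\in\Pi$, the vector $\alpha_0r+Gp$ has a solution by (C1). By Lemma 3.2, applied to $[F\ G]$, it has one in a compact cube $Z$ of nonnegative pairs $(u,v)$, where $Z$ is independent of $p$.

To $(p,u^0,v^0)\in\Pi\times Z$, assign the set of all $(p',u',v')\in\Pi\times Z$ such that

1. $(u',v')$ is a solution for $\alpha_0r+Gp$, and
2. $p'_{e'}\le\epsilon\,p'_e$ whenever $f_e<f_{e'}$, where $f=f(p,u^0,v^0)$.

This set is convex by (C2). It is nonempty, since condition 2 holds when $p'_e$ is $\epsilon$ raised to the number of coordinates of $f$ smaller than $f_e$. The correspondence has a closed graph, because strict inequalities between coordinates of $f$ persist under small changes of its arguments.

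Kakutani's theorem [13] states that a correspondence from a nonempty compact convex set to itself, with a closed graph and nonempty convex values, has a fixed point. From now on, $(p,u^0,v^0)$ is such a point. Thus $u^0\cdot v^0=0$, and $H\zeta^l=Gp$ for all $l$.

*Step 3: at the fixed point, $f=0$.* Suppose instead that $U=\sigma(f)$ is nonempty. Condition 2 gives

$$\max_{e'\in U}p_{e'}\le\epsilon\,p_e\qquad\text{for all } e\notin U. \tag{3.3}$$

Hence $\omega_U(p)=1$, so $U=U_l$ for some $l$, and $\zeta^{l+1}$ minimizes $\phi$ on $\Sigma_U(\zeta^l)$. Write $\zeta^{l+1}=(u,v,\alpha)$. By (3.2) and monotonicity,

$$\sigma(u)=U,\qquad \sigma(u^j)\subseteq U_j\quad\text{for } j\le l. \tag{3.4}$$

Since $u^0\ge u>0$ on $U$, both $v^0$ and, by (3.1), $v$ vanish on $U$. So $(u,v)$ is a solution for $\alpha r+Gp$. We have $\alpha>0$, for otherwise $(0,p)$ would be another solution, and (C2) would give $u\cdot p=0$.

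Let $p^U$ agree with $p$ on $U$ and vanish elsewhere. The vector $(u,\ v-p+p^U,\ \alpha)$ has image $Gp^U$ under $H$. Apply Lemma 3.2 to it, obtaining $(u',\tilde v,\alpha')$ of norm at most $C\|p^U\|$. Put

$$v'=\tilde v+p-p^U,\qquad \zeta'=(u',v',\alpha').$$

Then $v'=0$ on $U$. For $e\notin U$, (3.3) gives

$$v'_e\ge p_e-C\|p^U\|\ge p_e/2>0. \tag{3.5}$$

Also $H\zeta'=Gp$, $0\le u'\le u$, and $0\le\alpha'\le\alpha$. Thus $\zeta'\in\Sigma_U(\zeta^l)$, and minimality forces $u'=u$ and $\alpha'=\alpha$. In particular, $\alpha\le C<\alpha_0$.

There is therefore a largest $j\le l$ with $(u^j,\alpha_j)\ne(u,\alpha)$, and for this $j$ we have $(u^{j+1},\alpha_{j+1})=(u,\alpha)$. Put

$$\Delta=(\Delta u,\Delta v,\Delta\alpha)=\zeta^j-\zeta^{j+1},\qquad w=v'-v^{j+1}.$$

Then $H\Delta=0$, $\Delta u\ge0$, $\Delta\alpha\ge0$, and $\phi(\Delta)>0$. Further, $Gw=H\zeta'-H\zeta^{j+1}=0$. Since $U\subseteq U_j$, (3.1) shows that $\Delta v$ and $w$ vanish on $U$.

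From $F\Delta u+G\Delta v=\Delta\alpha\,r$ and $Fu+G(v-p)=\alpha r$, we get

$$F(\alpha\,\Delta u-\Delta\alpha\,u)+G\big(\alpha\,\Delta v-\Delta\alpha\,(v-p)\big)=0 .$$

By (C3), $\alpha\,(w\cdot\Delta u)=\Delta\alpha\,(w\cdot u)$. The right side is zero because $\sigma(u)=U$, so $w\cdot\Delta u=0$.

Suppose $e\in\sigma(\Delta u)\setminus U$. Then $u^0_e\ge u^j_e>0$, so $v^0_e=0$, and $e\in U_j$ by (3.4). By (3.1) and (3.5), $w_e=v'_e>0$. Each such $e$ contributes a positive term to $w\cdot\Delta u$, and all other terms are zero. We conclude that $\sigma(\Delta u)\subseteq U$.

Now $u>0$ on $U$, $\alpha>0$, $v'>0$ outside $U$, and $\Delta v=0$ on $U$. It follows that $\zeta'-\eta\Delta\in\Sigma_U(\zeta^l)$ for small $\eta>0$. This point has a smaller value of $\phi$ than the minimum, a contradiction. Hence $f=0$.

*Step 4: the path.* By (3.2), the sets $V_l=\sigma(u^l)$ satisfy $V_l\subseteq U_l$ for $0\le l\le L+1$. They are nested, and $V_{L+1}=\emptyset$. For $l\le L$, (3.1) shows that $v^l$ and $v^{l+1}$ vanish on $V_l$. Hence

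$$\alpha r+Gp\in K_{V_l}\qquad\text{for }\alpha_{l+1}\le\alpha\le\alpha_l .$$

Since $Gp\in K_\emptyset$, this also holds for $l=L+1$, with $\alpha_{L+2}=0$.

It remains to cover $\alpha\ge\alpha_0$. Lemma 3.2, applied to $\zeta^0$, gives $\hat\zeta$ with $0\le\hat\zeta\le\zeta^0$, $H\hat\zeta=Gp$, and last coordinate at most $C<\alpha_0$. The equation $H(\zeta^0-\hat\zeta)=0$ exhibits a solution of type $V_0$ for a positive multiple of $r$. So $r\in K_{V_0}$, and therefore $\alpha r+Gp\in K_{V_0}$ for all $\alpha\ge\alpha_0$.

Finally, return to $\theta=1/(1+\alpha)$, discard intervals of length zero, and merge consecutive intervals that have the same type. □

With Lemma 3.1, this already bounds the number of transition points by $m+n$. For linear programs we can do better, because any primal optimum can be paired with any dual optimum. This is the fact behind the decoupling principle of [12].

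**THEOREM 3.4 (TRANSITION BOUND).** *Suppose $P$ has an optimal solution for $r$, and let $J$ be any subset of $E$. There is a rim vector $r'$ with $\beta(r')=J$ such that $[r,r']$ has at most $\min\{m,n\}$ transition points.*

*Proof.* Take $r'=Gp$ from Theorem 3.3. By Lemma 3.1, only $\theta_1,\dots,\theta_k$ can be transition points. Let $\bar A=[A\ \ {-I}]$, with columns indexed by $E$. We claim that $\theta_l$ is not a transition point if

$$\operatorname{rank}\bar A_{J\setminus V_{l-1}}=\operatorname{rank}\bar A_{J\setminus V_l}. \tag{3.6}$$

Put $S=J\triangle V_{l-1}$ and $S'=J\triangle V_l$. In a solution of type $V_{l-1}$, $X$ vanishes outside $S$ and $Y$ vanishes on $S$. The same holds for $V_l$ and $S'$. Nesting gives

$$J\setminus V_{l-1}\subseteq S\cap S',\qquad S'\setminus S\subseteq J\setminus V_l\subseteq S'.$$

At $\theta_l$, take solutions $(X,Y)$ of type $V_{l-1}$ and $(X',Y')$ of type $V_l$. Also take a solution of type $V_{l-1}$ at $\theta_{l-1}$ and one of type $V_l$ at $\theta_{l+1}$. Let $(\hat X,\hat Y)$ be the convex combination of these last two that has rim data $r_{\theta_l}$. Both weights are positive.

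The vectors $Y$, $Y'$ and $\hat Y$ belong to the same costs, so their differences lie in the row space of $\bar A$. All three vanish on $J\setminus V_{l-1}$. By (3.6), they agree on $J\setminus V_l$, where $Y'=0$. Thus $Y$ and $\hat Y$ vanish on $S'\setminus S$.

It follows that $Y$ vanishes on $S\cup S'\supseteq\sigma(\hat X)$, so $\hat X$ is primal optimal. Also $\hat Y$ vanishes on $S\cap S'$, hence on all of $S'\supseteq\sigma(X')$, so $\hat Y$ is dual optimal. Therefore $(\hat X,\hat Y)$ is a solution, and the two solutions that it averages share its type. Lemma 3.1, applied from $\theta_{l-1}$ to $\theta_{l+1}$, proves the claim.

The rank in (3.6) can increase at most $m$ times, so there are at most $m$ transition points. Now interchange $X$ with $Y$, replace $J$ by $E\setminus J$, and replace $\bar A$ by $[I\ \ A^T]$. This matrix has rank $n$, and its row space contains the difference of any two vectors $X$ that belong to the same $b$. The same argument gives at most $n$ transition points. □

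In particular, the optimal value along this segment has at most $\min\{m,n\}+1$ quadratic pieces.

**Example (the bound is attained).** Let $k=\min\{m,n\}$, and consider a chain in which each activity must keep up with its predecessor:

$$\min\ x_1+\dots+x_k:\quad x\ge0,\quad x_1\ge1,\quad x_l-x_{l-1}\ge0\ \ (l=2,\dots,k).$$

Let the target make every row and column inactive. Every $r'=(b',c')$ with this partition has $b'<0$ and $c'>0$. The costs are positive throughout $[r,r']$, so the unique optimum is the least feasible point,

$$x_l(\theta)=\max\{0,\ 1-\theta+\theta(b'_1+\dots+b'_l)\}.$$

Activity $l$ is deactivated at $\theta=1/(1-b'_1-\dots-b'_l)$. These are $k$ distinct points of $(0,1)$, whatever $r'$ is chosen. To obtain an $m\times n$ example, append zero columns with cost $1$ or zero rows with right-hand side $-1$.

Theorem 3.3 nests the types of suitably chosen solutions. The optimal partitions themselves cannot always be made to change monotonically. Take $\min\{0x:x\ge1,\ x\ge 0\}$, with the row and the column inactive in the target. For every choice of $r'$, the row is inactive at $\theta=0$, active for small $\theta>0$, and inactive at $\theta=1$.

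Theorem 3.3 also applies beyond linear programming. For a convex quadratic program, the optimal partition has a third class, consisting of the indices with $X_e=Y_e=0$ in every solution. See [10] for its behavior under rim variation.

**COROLLARY 3.5.**

(1) *Add $\frac12x^TQx$ to the objective of $P$, where $Q$ is symmetric positive semidefinite, and suppose there is an optimal solution for $r$. For every $J\subseteq E$, there is an $r'$ having a strictly complementary solution with $\sigma(X)=J$ such that $[r,r']$ has at most $m+n$ transition points.*

(2) *Let $M$ be a sufficient matrix of order $N$, for instance a $P$-matrix or a positive semidefinite matrix. Suppose the problem $v=q+Mu$, $u,v\ge0$, $u\cdot v=0$ has a solution. There is a $p>0$ such that the ray $q+tp$, $t\ge0$, is covered by at most $N+1$ complementary cones, whose types decrease along the ray.*

*Proof.* In (1), the optimality conditions have the form (2.1), with rim data $(Ax-s,\ d+\pi A-x^TQ)$. When these data vanish, $u\cdot v=x^TQx\ge0$. Applying this to a difference of solutions gives (C2), and applying it to $(u,v+\lambda w)$ for all real $\lambda$ gives (C3). Property (C1) holds because a feasible linear complementarity problem with a positive semidefinite matrix is solvable [5]. Now apply Theorem 3.3 and Lemma 3.1.

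In (2), take $F=-M$ and $G=I$, so that (C3) is trivial. For a sufficient matrix, feasibility implies solvability and all solution sets are convex [5]. These facts give (C1) and (C2). □

Unlike the $n$-step vectors of [17], the vector $p$ in (2) depends on $q$. Also, many indices may switch at one transition in the results of this section, so they do not bound the number of pivots made under a given tie-breaking rule.

## 4. Relation to Pivoting and to Decoupled Variation.

We return to linear programs. A *basis* is a set $B\subseteq E$ for which $\bar A_B$ is square and nonsingular. For rim data $q$, its basic solution has $X=0$ outside $B$ and $Y=0$ on $B$. Let $\ell^B_e(q)$ denote the remaining value at $e$, namely $X_e$ if $e\in B$ and $Y_e$ otherwise. Each $\ell^B_e$ is a nonzero linear form. We call $r$ *nondegenerate* if $\ell^B_e(r)\neq0$ for all $B$ and $e$. This excludes finitely many hyperplanes.

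Let the target $J$ be a basis, and let $g_e$ be column $e$ of $G$. If $e\notin B\triangle J$, then

$$\ell^B_e(g_e)=1,\qquad \ell^B_{e'}(g_e)=0\quad\text{for } e'\ne e. \tag{4.1}$$

Let $B^0\triangle J\subseteq U\subseteq E$. A parametrized segment or ray is *regular on $U$, from $B^0$ to $B^k$,* if its parameter range splits into consecutive intervals of positive length, labeled by bases $B^0,\dots,B^k$, such that the following hold.

- Each basis is obtained from its predecessor by exchanging one index outside $J$ for one index in $J$.
- On the closed interval labeled $B^l$, the forms $\ell^{B^l}_e$ with $e\in U$ are positive, with the following exception. At each junction, exactly one such form of each of the two bases vanishes, and these two forms are negative multiples of each other.

Each junction is a simple zero of an affine function of the parameter, and all other requirements are strict inequalities. A regular compact segment therefore remains regular, with the same bases, when its endpoints move slightly.

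The pivot in the next lemma changes the objective value by the least absolute amount. It is a form of the elimination step of Forsgren and Wang [7, Lemma 2.3]. We need the additional fact that motion along a single $g_e$ produces it.

**LEMMA 4.1.** *Let $r$ be nondegenerate, and let $B$ and $J$ be bases. Suppose $B\triangle J\subseteq U\neq\emptyset$ and $\ell^B_{e'}(r)>0$ for all $e'\in U$. There exist $e\in U$ and a basis $B'$ with $B'\triangle J\subseteq U\setminus\{e\}$ such that the ray $r+tg_e$, $t\ge0$, is regular on $U$ from $B$ to $B'$, and $\ell^{B'}_{e'}(r)>0$ for all $e'\in U\setminus\{e\}$.*

*Proof.* If $U\ne B\triangle J$, choose $e\in U\setminus(B\triangle J)$ and $B'=B$, and use (4.1).

Otherwise, let $T=\bar A_B^{-1}\bar A$, and let $(X,Y)$ be the basic solution for $B$ at $r$. Since $J$ is a basis, $T_{ij}\ne0$ for some $i\in B\setminus J$ and $j\in J\setminus B$. Among these pairs, choose one that minimizes $X_iY_j/|T_{ij}|$, and put $B'=(B\setminus\{i\})\cup\{j\}$. For $i'\in B\setminus J$ and $j'\in J\setminus B$, with $i'\ne i$ and $j'\ne j$, the pivot formulas are

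$$X'_j=\frac{X_i}{T_{ij}},\qquad X'_{i'}=X_{i'}-T_{i'j}\frac{X_i}{T_{ij}},\qquad Y'_i=-\frac{Y_j}{T_{ij}},\qquad Y'_{j'}=Y_{j'}-T_{ij'}\frac{Y_j}{T_{ij}}. \tag{4.2}$$

They hold for all rim data. At $r$, the choice of $(i,j)$ gives $X'_{i'}\ge0$ and $Y'_{j'}\ge0$, and nondegeneracy makes these inequalities strict.

If $T_{ij}>0$, take $e=i$. Along the ray, the primal values for $B$ stay fixed, and $Y_{j'}$ becomes $Y_{j'}-tT_{ij'}$ for each $j'\in J\setminus B$. At $t=Y_j/T_{ij}$, the value at $j$ reaches zero, while the others equal $Y'_{j'}>0$. For $B'$, the value at $i$ is $t-Y_j/T_{ij}$, and its other values on $U$ are constant and positive.

If $T_{ij}<0$, take $e=j$. Now the dual values for $B$ stay fixed, and $X_{i'}$ becomes $X_{i'}+tT_{i'j}$ for each $i'\in B\setminus J$. At $t=-X_i/T_{ij}$, the value at $i$ reaches zero, while the others equal $X'_{i'}>0$. For $B'$, the value at $j$ is $t+X_i/T_{ij}$, and its other values on $U$ are constant and positive.

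In both cases, (4.2) shows that the two vanishing forms are negative multiples of each other. □

We straighten a succession of these moves into one line by giving them widely separated speeds, as in the lexicographic version of the self-dual method [2].

**THEOREM 4.2 (SHORTEST PIVOT PATH).** *Let $r$ be nondegenerate with optimal basis $B$, and let $J$ be any basis. There is a nonempty open set of rim vectors $r'$ with $\beta(r')=J$ for which $[r,r']$ is regular on $E$ from $B$ to $J$. Each such segment has exactly $|B\setminus J|$ transition points, and each transition is a single pivot.*

*Proof.* We prove the following statement by induction on $|U|$. If a basis $B$ satisfies $B\triangle J\subseteq U$ and $\ell^B_e(r)>0$ for $e\in U$, then there is a $p\ge0$ with $\sigma(p)=U$ such that $r+tGp$, $t\ge0$, is regular on $U$ from $B$ to $J$.

For $U=\emptyset$, take $p=0$. Otherwise, obtain $e$ and $B'$ from Lemma 4.1, and obtain $p'$ from the induction hypothesis for $B'$ and $U\setminus\{e\}$. Choose $\Lambda$ such that

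$$|\ell^{B''}_e(r+tGp')|\le\Lambda(1+t)\qquad\text{for all bases } B''\text{ and all } t\ge0.$$

Fix $\tau>\Lambda$ beyond the junction, if any, of the ray $r+tg_e$. Let $p$ agree with $p'$ except that $p_e=\Gamma$, where $\Gamma$ is large.

As $\Gamma\to\infty$, the segment $\{r+tGp:0\le t\le\tau/\Gamma\}$ tends to $[r,\ r+\tau g_e]$. For large $\Gamma$ it is therefore regular on $U$ from $B$ to $B'$. Also, $\tau/\Gamma$ then precedes every junction of the ray $r+tGp'$.

Now let $t\ge\tau/\Gamma$. Every basis $B''$ on the ray $r+tGp'$ has $e\notin B''\triangle J$. By (4.1), adding $t\Gamma g_e$ changes only its value at $e$. For large $\Gamma$, that value is at least

$$t\Gamma-\Lambda(1+t)\ \ge\ \tau(1-\Lambda/\Gamma)-\Lambda\ >\ 0.$$

The two portions thus join into a ray that is regular on $U$ from $B$ to $J$, completing the induction.

Take $U=E$ and $r'=Gp$. The points of the ray are positive multiples of the points of $[r,r')$, and $\ell^J_e(r')=p_e>0$ for all $e$. So the compact segment $[r,r']$ is regular, and it stays regular when $r'$ moves slightly. Inside the interval labeled $B^l$, the basic solution is strictly complementary and $\beta=B^l$. The transition points are therefore the junctions, and each of them reduces $|B^l\setminus J|$ by one. □

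Dantzig's self-dual parametric method [6] starts from a basis $J$, adds $tp_e$ to each value $\ell^J_e(r)$, and pivots as $t$ decreases to zero. It traverses the ray $r+tGp$ backward. On a regular ray no ties occur, so every pivot is forced. This gives the following consequence.

**COROLLARY 4.3.** *Let $r$ be nondegenerate with optimal basis $B$. For every starting basis $J$, there is a nonempty open set of perturbations $p>0$ for which the self-dual parametric method makes exactly $|B\setminus J|\le\min\{m,n\}$ pivots. No pivot sequence from $J$ to $B$ is shorter.*

The construction of $p$ uses the optimal basis, which is available in sensitivity analysis but not when the program is first being solved. The feasible polyhedron also moves along the path, so no bound on polyhedral diameters follows.

We turn to the last question. The next proof uses a doubling example of the kind in [15], together with Black's device [3] of making the cone at one end of the path very thin.

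**THEOREM 4.4 (DECOUPLED VARIATION).** *For every $k\ge1$, there are a linear program with $m=n=5k$, rim data $r=(b,c)$ having a solution, and a target basis $J$ with the following property. For every $r'=(b',c')$ with $\beta(r')=J$, each of the segments $[r,(b',c)]$ and $[r,(b,c')]$ has at least $2^k-1$ transition points.*

*Proof.* Regard $x_0=\lambda\in[0,1]$ as a parameter, and consider

$$\min\ \sum_{l=1}^k3^{-l}x_l:\qquad x\ge0,\qquad x_l\ge\pm(x_{l-1}-2^{-l})\quad(l=1,\dots,k).$$

This program has $2k$ rows, $k$ columns, and a right-hand side $b(\lambda)$ that is affine in $\lambda$. Its optimal value $z$ is finite for every right-hand side in $R^{2k}$, and is convex, piecewise linear and positively homogeneous.

At an optimum for $b(\lambda)$, we have $x_l=|x_{l-1}-2^{-l}|$. Otherwise, lowering $x_l$ slightly and raising all later variables by the same amount would preserve feasibility and reduce the cost. Thus $x_l$ is the distance from $\lambda$ to the nearest odd multiple of $2^{-l}$. The slope of $z(b(\lambda))$ has the form $\sum_l\pm3^{-l}$, and the last sign changes at every multiple of $2^{-k}$. Distinct sign vectors give distinct sums, so $z$ has $2^k-1$ break points inside $[b(0),b(1)]$.

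These break points are witnessed by strict convexity inequalities on disjoint subintervals. By continuity, there is an open ball $W$ about $b(1)$ such that $z$ has at least $2^k-1$ break points inside $[b(0),b']$ for every $b'\in W$. By homogeneity, the same holds when $b'$ is a positive multiple of a point of $W$.

Append $2k$ linearly independent columns $a\in W$, giving each the cost $z(a)+1$. The new dual constraints are redundant, so $z$ is unchanged. Start at $b=b(0)$, and let the new columns be the target basis. If $(b',c')$ has the target partition, then $b'$ is a positive combination of these columns, and hence a positive multiple of a point of $W$. With the costs fixed, $z$ is linear on any interval of constant optimal partition. So moving from $b$ to $b'$ produces at least $2^k-1$ transition points.

This program has size $2k\times3k$. Its dual, written in the form $P$ and given the complementary target, has size $3k\times2k$ and has the same property for changes of cost. The direct sum of the two programs has both properties. □

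For these programs, Theorem 3.4 supplies an $r'$ for which the direct segment has at most $5k$ transition points. Each of the two decoupled routes to that same $r'$ has at least $2^k-1$.

## 5. Summary.

We have shown the following.

- From any rim data having an optimal solution, every optimal partition can be reached along one line segment with at most $\min\{m,n\}$ intermediate transitions. Degeneracy is allowed, and the bound cannot be improved.
- For nondegenerate data and a target basis, the segment can be chosen to follow a shortest pivot sequence. Read backward, it is a path of the self-dual parametric simplex method.
- Changing the right-hand sides first, or the costs first, can require exponentially many transitions for every choice of endpoint.
- The fixed point argument also gives linear bounds for convex quadratic programs with strictly complementary targets, and for solvable linear complementarity problems with sufficient matrices.
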